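# How Convex Can Realizable Deferral Be? Star-Convex Surrogates and a Sharp Margin Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao, Mohri and Zhong (2025) gave realizable $\mathscr H$-consistent surrogate losses for learning to defer with multiple experts. Their two-stage losses can be chosen convex when there are two experts, or when only one expert is correct on each example. Their single-stage loss, which allows correct actions to overlap, is not convex. This paper asks how much convexity can be kept under overlap. We measure it by the quasar-convexity constant $\gamma\in(0,1]$ of the conditional error, where $\gamma=1$ means star-convexity.

Without a margin assumption, no $\gamma>0$ is attainable by a continuous surrogate that is both realizable consistent and Bayes-consistent. Every continuous realizable consistent surrogate also has plateaus of constant deferral regret. A margin changes the answer. Suppose that there are $k\ge3$ actions and that the inverse normalized margin has a finite moment of order $\kappa>0$. We construct a smooth surrogate with both consistency properties and with

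$$\gamma=\min\Big\{1,\frac{\kappa}{k-2}\Big\}.$$

We prove that this value is optimal in a natural class extending the two-expert logistic loss. In particular, a star-convex surrogate can be consistent on every distribution that is realizable with a positive margin. We also give $\mathscr H$-consistency bounds for the new losses, and a polynomial global convergence rate for stochastic gradient descent on well-specified linear models.

## 1. Introduction

A system that can pass an input to a human specialist or a pre-trained model must learn whom to ask. The resulting deferral loss is discontinuous, so training relies on a surrogate. Two guarantees are usually sought. *Bayes-consistency* concerns minimization over all measurable functions. *Realizable $\mathscr H$-consistency* concerns minimization over a restricted set $\mathscr H$ that contains a perfect router. Both assume that the surrogate can be minimized.

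Convex Bayes-consistent surrogates are known for one expert (Mozannar & Sontag, 2020) and for several (Verma et al., 2023; Mao et al., 2024a), but they are not realizable consistent. Mozannar et al. (2023) and Mao et al. (2024b) obtained realizable consistency for one expert with nonconvex losses.

Mao et al. (2025) treated multiple experts. Their two-stage logistic loss is convex and realizable consistent for two experts, and also for more experts if at most one is correct on each example. Their single-stage loss $\mathsf L_{\rm mae}$ has both guarantees with no restriction on overlap. It is bounded, however, and Montreuil et al. (2026) observed that its gradient is weak when the model is confidently wrong.

Is this flatness a defect of one loss, or does realizable consistency force it? Gradient methods need less than convexity: it suffices that the objective grows at a definite rate along every ray leaving its minimizer. Can a realizable consistent surrogate have this property for every conditional distribution of the costs?

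The answer depends on the margin. In Section 3, we show that flatness is unavoidable if consistency is required on all realizable distributions. In Section 4, we introduce losses $\mathsf L_a$ that are $\min\{1,a\}$-quasar-convex and are realizable consistent under a margin moment of order $a(k-2)$. In Section 5, we prove a matching lower bound. In Section 6, we analyze stochastic gradient descent.

Table 1 summarizes the comparison with earlier losses, and Appendix A discusses further related work. To our knowledge, no earlier realizable consistent surrogate for overlapping experts has a guarantee of this kind.

**Table 1. Bayes-consistent surrogates for multiple-expert deferral.**

| Surrogate | Experts | Realizable consistent | Conditional error |
|---|---|---|---|
| Logistic (Verma et al., 2023; Mao et al., 2024a) | Arbitrary | No | Convex |
| Two-stage logistic (Mao et al., 2025) | Two, or at most one correct | Yes | Convex |
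| $\mathsf L_{\rm mae}$ (Mao et al., 2025) | Arbitrary | Yes | Has plateaus |
| $\mathsf L_a$, $0<a<1$ | Arbitrary | If $\kappa\ge a(k-2)$ | $a$-quasar-convex |
| $\mathsf L_1$ | Arbitrary | If $\kappa\ge k-2$ | Star-convex |

## 2. Preliminaries

**Multiple-expert deferral.** There are $k\ge2$ actions. An example is a pair $(x,c)$, where $x\in\mathscr X$ and $c\in\mathscr K\subseteq[0,1]^k$ lists the costs of the actions. The costs may be random given $x$.

In the *two-stage* scenario, the actions are the experts and $\mathscr K=[0,1]^k$. In the *single-stage* scenario, the actions are $n$ labels followed by $n_e$ experts. The first $n$ costs are then $1_{j\ne y}$, where $y$ is the true label. In both scenarios, $\mathscr K$ contains $c^\circ=(0,1,\dots,1)$.

A hypothesis $h\colon\mathscr X\to\mathbb R^k$ selects an action of highest score, with a fixed rule for ties. The deferral error $\mathscr E_{\rm def}(h)$ is the expected cost of that action. A set $\mathscr H$ is *closed under scaling* if $\lambda h\in\mathscr H$ for all $h\in\mathscr H$ and $\lambda\in\mathbb R$.

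We write $e_j$ for the unit vectors, $\mathbf 1_A$ for the indicator vector of $A\subseteq[k]$, and $\operatorname{osc}(u)=\max_ju_j-\min_ju_j$. Logarithms and exponentials of vectors are taken coordinatewise.

**Surrogate losses.** A surrogate is a measurable function $\mathsf L\colon\mathbb R^k\times\mathscr K\to\mathbb R_+$ that is continuous in its first argument. For example, $\mathsf L_{\rm mae}(u,c)=\langle c,\operatorname{softmax}(u)\rangle$. Let $\mathscr E_{\mathsf L}(h)=\mathbb E[\mathsf L(h(x),c)]$, and let $\mathscr E^*_{\mathsf L}(\mathscr H)$ be its infimum over $\mathscr H$. We omit $\mathscr H$ when it consists of all measurable functions. The loss is *Bayes-consistent* if $\mathscr E_{\mathsf L}(h_t)\to\mathscr E^*_{\mathsf L}$ always implies $\mathscr E_{\rm def}(h_t)\to\mathscr E^*_{\rm def}$.

For a distribution $P$ on $\mathscr K$, the *conditional error* is $\mathscr C_P(u)=\mathbb E_{c\sim P}[\mathsf L(u,c)]$. With $\bar c=\mathbb E_P[c]$, the *regret* of action $i$ is $\bar c_i-\min_j\bar c_j$.

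**Realizability and margins.** Define the normalized margin

$$\rho(u,c)=\frac{\max_ju_j-\max_{j:\,c_j>0}u_j}{\operatorname{osc}(u)}\in[0,1].$$

We set $\rho=1$ if $c=0$, and $\rho=0$ if $c\neq0$ and $u$ is constant. Thus $\rho>0$ exactly when every action of highest score has cost zero.

**Definition 2.1.** Let $\kappa\ge0$. A distribution is *$\kappa$-realizable* by $\mathscr H$ if some $h^*\in\mathscr H$ satisfies $\rho(h^*(x),c)>0$ almost surely and $\mathbb E[\rho(h^*(x),c)^{-\kappa}]<\infty$. A surrogate is *$\kappa$-realizable consistent* if

$$\mathscr E_{\mathsf L}(h_t)\to\mathscr E^*_{\mathsf L}(\mathscr H)\quad\Longrightarrow\quad\mathscr E_{\rm def}(h_t)\to0$$

for every input space, every $\mathscr H$ closed under scaling, every distribution that is $\kappa$-realizable by $\mathscr H$, and every sequence $h_t\in\mathscr H$.

The case $\kappa=0$ is realizable $\mathscr H$-consistency for all sets closed under scaling, which is the form of guarantee in Mao et al. (2025). We use minimizing sequences because minimizers need not exist, and we require that $h^*$ not rely on tie-breaking.

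The requirement on the surrogate weakens as $\kappa$ grows. A margin bounded away from zero gives $\kappa$-realizability for every $\kappa$. This covers every $0$-realizable distribution with finite support.

**Quasar-convexity.** We use the following relaxation of convexity (Nesterov & Polyak, 2006; Hardt et al., 2018; Hinder et al., 2020).

**Definition 2.2.** Let $\gamma\in(0,1]$. A function $F$ is *$\gamma$-quasar-convex* about a global minimizer $u^*$ if

$$F(u^*+td)-F(u^*)\le t^\gamma\big(F(u^*+d)-F(u^*)\big)\qquad\text{for all }d\text{ and all }t\in[0,1].\tag{1}$$

It is *star-convex* if this holds with $\gamma=1$.

Condition (1) says that $(F(u^*+td)-F(u^*))/t^\gamma$ is nondecreasing in $t>0$. For continuously differentiable $F$, it is therefore equivalent to

$$\langle\nabla F(u),u-u^*\rangle\ge\gamma\big(F(u)-F(u^*)\big)\qquad\text{for all }u.\tag{2}$$

## 3. Deferral without Margin Assumptions

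Realizable consistency is usually proved by scaling up a perfect hypothesis. Our lower bounds rest on a partial converse: a consistent surrogate cannot diverge under such scaling.

**Lemma 3.1.** *Let $\mathsf L$ be $\kappa$-realizable consistent. Let $(U,c)$ be a random pair in $\mathbb R^k\times\mathscr K$ such that $c$ takes finitely many values, $\rho(U,c)>0$ almost surely, and $\mathbb E[\rho(U,c)^{-\kappa}]<\infty$. Then*

$$\liminf_{\lambda\to+\infty}\mathbb E[\mathsf L(\lambda U,c)]<\infty.$$

Say that a finitely supported distribution $P$ on $\mathscr K$ is *covered* by $A\subset[k]$ if every action in $A$ has positive regret, and yet every cost vector in the support of $P$ vanishes somewhere on $A$.

In the single-stage scenario, the labels cover $P$ whenever deferring is strictly better than predicting. For a two-stage example, take three experts of which exactly one errs, with respective probabilities $2/5$, $2/5$ and $1/5$. Then $A=\{1,2\}$ covers $P$. Adding experts that always err extends this example to every $k\ge3$.

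**Theorem 3.2.** *Let $\mathsf L$ be $0$-realizable consistent, and let $P$ be covered by $A$.*

1. *For every $\epsilon>0$, there is a vector $u$ whose highest scores all lie in $A$ and such that $\mathscr C_P(v)\ge\mathscr C_P(u)-\epsilon\|v-u\|_\infty$ for all $v$. If $\mathscr C_P$ is differentiable, then $\|\nabla\mathscr C_P(u)\|_1\le\epsilon$.*
2. *If $\mathsf L$ is also Bayes-consistent, then $\mathscr C_P$ is not $\gamma$-quasar-convex for any $\gamma>0$.*

The proofs are in Appendix B. The theorem assumes no symmetry, smoothness or particular form of the loss. Thus the plateaus of $\mathsf L_{\rm mae}$ are shared by every surrogate with the same realizability guarantee.

No distribution is covered when $k=2$, or when costs are binary and exactly one action is correct. These are the two cases in which Mao et al. (2025) found convex losses.

## 4. Star-Convex Multiple-Expert Deferral

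The proof of Theorem 3.2 uses distributions that concentrate very heavily near a decision boundary. We now show that a moment condition on the margin removes the obstruction. The results of this section hold in both scenarios and are proved in Appendix C.

### 4.1. New Surrogate Losses

Fix $a\ge0$. For $\beta$ in the open probability simplex and $u\in\mathbb R^k$, define

$$\Omega(\beta)=\sum_{j=1}^k\beta_j\log(k\beta_j)-a\sum_{j=1}^k\log(k\beta_j),\qquad\Lambda(u)=\max_\beta\big\{\langle\beta,u\rangle-\Omega(\beta)\big\}.\tag{3}$$

The maximizer $p=p(u)$ is the unique probability vector satisfying

$$u_j=\log(kp_j)-\frac a{p_j}+\tau,\qquad j\in[k],\tag{4}$$

for some $\tau\in\mathbb R$. It can be computed by monotone root-finding. Our surrogate is

$$\mathsf L_a(u,c)=k\sum_{j=1}^kc_j\,p_j(u)\,e^{u_j-\Lambda(u)}.\tag{5}$$

It is smooth in $u$ and unchanged when a constant is added to all scores. It is linear in $c$, so $\mathscr C_P(u)=\mathsf L_a(u,\bar c)$. For $a=0$, the vector $p$ is the softmax of $u$ and $\mathsf L_0=k^2\sum_jc_jp_j^2$. For $a>0$, a wrong decision is penalized polynomially in the score gaps.

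### 4.2. Quasar-Convexity

**Theorem 4.1.** *Let $c\in(0,1]^k$ and $u^*=-\log c$. For every $a\ge0$, the minimizers of $\mathsf L_a(\cdot,c)$ are exactly the points of $u^*+\mathbb R\mathbf 1$, and there are no other stationary points. For $a>0$, the function $\mathsf L_a(\cdot,c)$ is $\min\{1,a\}$-quasar-convex about $u^*$. In particular, $\mathsf L_1(\cdot,c)$ is star-convex.*

The theorem applies to every conditional distribution with positive expected costs. Individual examples may have any number of correct actions.

The proof bounds the logarithmic derivative along a ray from below by a symmetrized relative entropy. It then bounds the excess loss by the same quantity, one coordinate at a time.

### 4.3. Realizable $\mathscr H$-Consistency

**Theorem 4.2.** *The loss $\mathsf L_a$ upper bounds the deferral loss. It is $\kappa$-realizable consistent for every $\kappa\ge a(k-2)$.*

Three choices of $a$ are of particular interest.

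- For $a=0$, no margin is needed.
- For $a=1$, the loss is star-convex, and it is consistent whenever the margin is bounded away from zero.
- For $a=1/(k-1)$, a moment of order $(k-2)/(k-1)<1$ suffices.

The last condition is mild. Suppose that $h^*$ is affine, that $\rho>0$ almost surely, and that $x$ follows a finite mixture of nondegenerate Gaussians. Then $1/\rho\le1+\sum\operatorname{osc}(h^*)/|h_i^*-h_j^*|$, where the sum runs over pairs of distinct score functions. By Hölder's inequality, all moments of $1/\rho$ of order below one are finite.

### 4.4. $\mathscr H$-Consistency Bounds

**Theorem 4.3.** *Let $c\in[0,1]^k$, let $i$ be an action of highest score in $u$, and let $\Delta=c_i-\min_jc_j$. For every $a\ge0$,*

$$\Delta\le2\Big(\mathsf L_a(u,c)-\inf_v\mathsf L_a(v,c)\Big)^{1/2}.$$

*For $a\ge1$, we also have $\Delta\le\|\nabla_u\mathsf L_a(u,c)\|_1$.*

Apply the first inequality with $c=\bar c(x)=\mathbb E[c\mid x]$ and use Jensen's inequality. For every $h$, this gives

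$$\mathscr E_{\rm def}(h)-\mathscr E^*_{\rm def}\le2\big(\mathscr E_{\mathsf L_a}(h)-\mathscr E^*_{\mathsf L_a}\big)^{1/2}.\tag{6}$$

Hence $\mathsf L_a$ is Bayes-consistent. Suppose that $\{h(x):h\in\mathscr H\}=\mathbb R^k$ for every $x$, as holds for symmetric and complete sets. Each Bayes error then equals the best-in-class error minus the minimizability gap, so (6) is an $\mathscr H$-consistency bound in the sense of Awasthi et al. (2022).

The second inequality shows that $\mathsf L_1$ has none of the plateaus of Theorem 3.2: a small conditional gradient implies small regret.

## 5. A Matching Lower Bound

Theorems 4.1 and 4.2 require a moment of order $\gamma(k-2)$ to obtain the constant $\gamma$. We show that this cannot be improved in the following class.

**Definition 5.1.** A surrogate on $\mathscr K=[0,1]^k$ is *log-centered* if $\mathsf L(u,c)=\langle c,f(u)\rangle$ for a continuous $f\colon\mathbb R^k\to\mathbb R^k_+$ such that:

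1. $f(u+t\mathbf 1)=f(u)$ for all $u$ and $t$;
2. $f_j(u)\le K(1+\operatorname{osc}(u))^q$ for some constants $K,q\ge0$;
3. for every $c\in(0,1]^k$, the minimizers of $\mathsf L(\cdot,c)$ are exactly the points of $-\log c+\mathbb R\mathbf 1$.

The last condition says that score differences estimate log-ratios of expected costs. The two-expert logistic loss of Mao et al. (2025),

$$c_1\log(1+e^{u_1-u_2})+c_2\log(1+e^{u_2-u_1}),$$

is log-centered. So is every $\mathsf L_a$, by Theorem 4.1 and inequality (8) in Appendix C.

**Theorem 5.2.** *Let $k\ge3$, $\kappa\ge0$ and $\gamma\in(0,1]$. The following are equivalent.*

1. *There is a log-centered, $\kappa$-realizable consistent surrogate such that $\mathsf L(\cdot,c)$ is $\gamma$-quasar-convex for every $c\in(0,1]^k$.*
2. *$\gamma(k-2)\le\kappa$.*

The proof is in Appendix D, and it explains the factor $k-2$. Start with all scores equal, and move actions out of the leading group one at a time, by a distance of order $T$. Quasar-convexity forces each move to multiply the loss of the remaining leaders by about $T^\gamma$. After $k-2$ moves, two actions still tie for the lead, and the loss near their common boundary is about $T^{\gamma(k-2)}$. Correctly routed examples near that boundary pay this amount, so they must be rare.

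## 6. Guarantees for Stochastic Gradient Descent

Let $h_\theta(x)$ be linear in a parameter $\theta$ from a Hilbert space, with $\|h_\theta(x)\|_\infty\le\|\theta\|$. This includes kernel models with bounded kernels, after normalization. Assume that $\bar c(x)$ has positive coordinates. Fix $R\ge1$ and any $\theta^\circ$ with $\|\theta^\circ\|\le R$, and set

$$\epsilon=\mathbb E\big[\operatorname{osc}\big(h_{\theta^\circ}(x)+\log\bar c(x)\big)\big].$$

If $\epsilon=0$, integrating (1) shows that $\theta\mapsto\mathscr E_{\mathsf L_a}(h_\theta)$ is $\min\{1,a\}$-quasar-convex for every $a>0$. The next result also allows $\epsilon>0$.

**Theorem 6.1.** *Let $a=1/(k-1)$. Run projected stochastic gradient descent on $\mathsf L_a$ over the ball $\|\theta\|\le R$, using $m$ independent examples, step size $2/(9k^2\sqrt m)$, and any initial point $\theta_1$ in the ball. Let $\hat\theta$ be uniform on $\theta_1,\dots,\theta_m$. Then*

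$$\mathbb E\big[\mathscr E_{\rm def}(h_{\hat\theta})\big]-\mathscr E^*_{\rm def}\le6\sqrt{k^3R\Big(\frac{2R}{\sqrt m}+\epsilon\Big)}.$$

The proof is in Appendix E. Convex surrogates have bounds of this kind when their own targets are well specified. Here, the same loss is also realizable consistent under a margin moment of order below one.

The two guarantees have different hypotheses. Theorem 6.1 does not give efficient learning from realizability alone, a problem for which Mozannar et al. (2023) proved hardness results.

## 7. Future Work

For $\kappa=0$, our lower bound applies to all continuous surrogates. For $\kappa>0$, it applies only to log-centered ones. We do not know whether a different relation between optimal scores and costs permits star-convexity under a moment of order independent of $k$. The dependence on $k$ and $R$ in Theorem 6.1 has not been optimized, and the new losses have not been evaluated experimentally.

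## 8. Conclusion

When correct actions overlap, consistency on all realizable distributions forces plateaus, and together with Bayes-consistency it excludes quasar-convexity. A margin moment of order $\kappa>0$ restores quasar-convexity with constant $\min\{1,\kappa/(k-2)\}$. This constant is attained by an explicit smooth loss and is optimal among log-centered surrogates.

## A. Related work

Realizable $\mathscr H$-consistency for sets closed under scaling was introduced by Long & Servedio (2013). Liu et al. (2026) study underfitting in multiple-expert deferral. Montreuil et al. (2026) compute the gradients and curvature of several particular surrogates and propose a decoupled alternative. Theorem 3.2 shows that plateaus of the kind they observe for $\mathsf L_{\rm mae}$ follow from realizable consistency itself. Laha et al. (2025) use smooth nonconvex surrogates for dynamic treatment regimes, with regret rates that assume a small optimization error.

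Our construction draws on several existing ideas. Formula (5) is the tangent plane at $e^{-u}$ of the concave homogeneous function $c\mapsto ke^{-\Lambda(-\log c)}$. This is the classical construction of a proper scoring rule (McCarthy, 1956; Savage, 1971), composed with a link (Reid et al., 2012). For $k=2$ and $a=0$, it is a rescaled Savage loss (Masnadi-Shirazi & Vasconcelos, 2008). Bubeck et al. (2018) combined entropy with a logarithmic barrier in bandit problems. Agarwal et al. (2021) added a logarithmic barrier to the softmax policy objective to make approximate stationary points nearly optimal.

Averages of star-convex functions with a common center appear in Lee & Valiant (2016), and Gower et al. (2021) analyze stochastic gradients under quasar-convexity. Appendix B.2 uses the perturbation argument of Ekeland (1974), and Appendix E uses the telescoping argument of Zinkevich (2003).

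## B. Deferral without margin assumptions: proofs

### B.1. Proof of Lemma 3.1

First consider a single input with cost $c^\circ$, and take $\mathscr H=\mathbb R^k$. Every vector in $N=\{u:u_1<\max_{j\ne1}u_j\}$ has deferral error one. Consistency therefore gives $\inf_N\mathsf L(\cdot,c^\circ)>\inf_{\mathbb R^k}\mathsf L(\cdot,c^\circ)$. By continuity, the same holds for the closure of $N$, which contains $0$. Hence there is a vector $u'$ whose unique highest score is $u_1'$ and which satisfies

$$\delta:=\mathsf L(0,c^\circ)-\mathsf L(u',c^\circ)>0.$$

Choose $\lambda_0>0$ such that $\mathsf L(\lambda u',c^\circ)\ge\mathsf L(u',c^\circ)+\delta/2$ for all $\lambda\in[0,\lambda_0]$.

Suppose that $g(\lambda)=\mathbb E[\mathsf L(\lambda U,c)]$ tends to infinity. After mixing with a point mass, we may assume that $(U,c)=(e_1,c^\circ)$ with probability at least $1/2$. This preserves the hypotheses and the divergence of $g$. Let $B=\mathbb E[\mathsf L(e_2,c)]<\infty$, and choose $\mu\in(0,1)$ with $\mu B\le\eta:=(1-\mu)\delta/4$.

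Define a distribution as follows. With probability $\mu$, the input is the pair $(U,c)$ and the cost is $c$. Otherwise, the input is an additional point $x_0$ and the cost is $c^\circ$. For $M>0$, put

$$h_0(U,c)=MU,\qquad h_1(U,c)=e_2,\qquad h_0(x_0)=h_1(x_0)=u'.$$

The set $\mathscr H=\mathbb Rh_0\cup\mathbb Rh_1$ is closed under scaling, and $h_0$ shows that the distribution is $\kappa$-realizable.

For $0\le\lambda\le\lambda_0$,

$$\mathscr E_{\mathsf L}(\lambda h_0)\ge(1-\mu)\mathsf L(u',c^\circ)+2\eta\ge\mathscr E_{\mathsf L}(h_1)+\eta.$$

For $\lambda\ge\lambda_0$, we have $\mathscr E_{\mathsf L}(\lambda h_0)\ge\mu g(M\lambda)$. If $M$ is large enough, this also exceeds $\mathscr E_{\mathsf L}(h_1)+\eta$ for all such $\lambda$.

A minimizing sequence therefore eventually avoids $\{\lambda h_0:\lambda\ge0\}$. Every other hypothesis has deferral error at least $\min\{\mu/2,1-\mu\}$. Indeed, negative multiples of $h_0$ or $h_1$ err at $x_0$, and positive multiples of $h_1$ err at $(e_1,c^\circ)$. This contradicts consistency. ∎

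### B.2. Proof of Theorem 3.2

We first show that $\mathscr C_P(\lambda\mathbf 1_A)$ does not tend to infinity. Suppose that it does. Choose an increasing sequence $0<\lambda_n\to\infty$ such that $\mathscr C_P(\lambda\mathbf 1_A)\ge4^n+1$ for $\lambda\ge\lambda_n$. For each $c$ in the support of $P$, choose $j(c)\in A$ with $c_{j(c)}=0$. By uniform continuity on compact sets, there are $\epsilon_n\in(0,1]$ such that

$$\mathbb E_P\big[\mathsf L\big(\lambda(\mathbf 1_A+\epsilon_ne_{j(c)}),c\big)\big]\ge4^n\qquad\text{for all }\lambda\in[\lambda_n,\lambda_{n+1}].$$

Draw $c\sim P$ and, independently, draw $n\ge1$ with probability $2^{-n}$. Set $U=\mathbf 1_A+\epsilon_ne_{j(c)}$. Then $\rho(U,c)>0$, while $\mathbb E[\mathsf L(\lambda U,c)]\ge2^n$ on $[\lambda_n,\lambda_{n+1}]$ for each $n$. This contradicts Lemma 3.1.

Consequently, there are $B<\infty$ and $T_n\to\infty$ with $\mathscr C_P(T_n\mathbf 1_A)\le B$.

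*Part 1.* Take $T_n>2B/\epsilon$, and let $u$ minimize the continuous coercive function $v\mapsto\mathscr C_P(v)+\epsilon\|v-T_n\mathbf 1_A\|_\infty$. Then $\|u-T_n\mathbf 1_A\|_\infty\le B/\epsilon<T_n/2$, so the highest scores of $u$ lie in $A$. Minimality and the triangle inequality give the stated inequality.

*Part 2.* Suppose that $\mathscr C_P$ is $\gamma$-quasar-convex about $u^*$, and fix $t>0$. For $T_n\ge t$, condition (1) gives

$$\mathscr C_P\Big(u^*+\frac t{T_n}(T_n\mathbf 1_A-u^*)\Big)-\mathscr C_P(u^*)\le\Big(\frac t{T_n}\Big)^\gamma B.$$

Letting $n\to\infty$ shows that $u^*+t\mathbf 1_A$ is a minimizer. For large $t$, this vector selects an action in $A$. Bayes-consistency then fails on a single input with cost distribution $P$. ∎

## C. Star-convex multiple-expert deferral: proofs

### C.1. Derivatives and growth

Write $f_j(u)=kp_j(u)e^{u_j-\Lambda(u)}$ and $z_j=c_je^{u_j-\Lambda(u)}$, so that $\mathsf L_a=\langle c,f\rangle=k\langle p,z\rangle$.

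The map $t\mapsto\log(kt)-a/t$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. By (4), $p$ is smooth and its coordinates are ordered like those of $u$. Since $p$ is the unique maximizer in (3), $\nabla\Lambda=p$.

Nonnegativity of relative entropy and the AM–GM inequality give $\Omega\ge0$. Hence $\Lambda(u)\le\max_ju_j$. If $u_i$ is a highest score, then $kp_i\ge1$ and $e^{u_i-\Lambda(u)}\ge1$, so $f_i(u)\ge1$.

**Lemma C.1.** *Let $w_j=p_j^2/(p_j+a)$ and $W=\sum_jw_j\le1$. For every $v\in\mathbb R^k$,*

$$\langle\nabla_u\mathsf L_a(u,c),v\rangle=k\operatorname{Cov}_p(z,v)+kW\operatorname{Cov}_{w/W}(z,v),\tag{7}$$

*where the covariances are over an index drawn from the indicated distribution. Moreover, with $g_j=\max_lu_l-u_j$,*

$$e^{u_j-\Lambda(u)}\le ek\,e^{-g_j}\prod_{l=1}^k(1+g_l)^a.\tag{8}$$

*Proof.* Let a dot denote differentiation in direction $v$. We have $\dot z_j=z_j(v_j-\langle p,v\rangle)$. Equation (4) gives $\dot p_j=w_j(v_j-\dot\tau)$, and $\sum_j\dot p_j=0$ gives $\dot\tau=\langle w,v\rangle/W$. The product rule yields (7).

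For (8), let $i$ be an action of highest score. Put $\beta_l=1/(k(1+g_l))$ for $l\ne i$, and assign the remaining mass, which is at least $1/k$, to $i$. Then $\langle\beta,u\rangle\ge u_i-1$ and $\Omega(\beta)\le\log k+a\sum_l\log(1+g_l)$. Substituting into (3) proves the claim. ∎

Both covariances in (7) are nonnegative whenever $(z_i-z_j)(v_i-v_j)\ge0$ for all $i,j$.

### C.2. Proof of Theorem 4.1

Fix $u$, abbreviate $L(u)=\mathsf L_a(u,c)$, and define

$$d=u-u^*,\qquad\bar z=\langle p,z\rangle,\qquad r_j=z_j/\bar z,\qquad y_j=\log r_j.$$

Then $\langle p,r\rangle=1$. Since $z_j=e^{d_j-\Lambda(u)}$, we have $d=y+(\log\bar z+\Lambda(u))\mathbf 1$. Put

$$J_j=p_j(r_j-1)y_j\ge0,\qquad J=\sum_jJ_j.$$

The vectors $z$ and $d$ are ordered alike, so (7) gives

$$\langle\nabla L(u),d\rangle\ge k\operatorname{Cov}_p(z,y)=L(u)\,J.\tag{9}$$

The right-hand side is positive unless $d$ is constant. Thus there is no stationary point outside $u^*+\mathbb R\mathbf 1$.

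Next, $L(u^*)=ke^{-\Lambda(u^*)}$ and $\Lambda(v+t\mathbf 1)=\Lambda(v)+t$. Therefore

$$\varphi:=\log\frac{L(u)}{L(u^*)}=\log\bar z+\Lambda(u-d)=\Lambda(u-y)-\Lambda(u).$$

Convexity of $\Lambda$ and Jensen's inequality give $\varphi\ge-\langle p,y\rangle\ge-\log\langle p,r\rangle=0$. Hence $u^*$ is a global minimizer, which completes the proof of the first assertion.

Now let $a>0$. We claim that

$$J\ge a\big(1-e^{-\varphi/a}\big).\tag{10}$$

This is immediate if $J\ge a$, so assume $J<a$. Let $\psi(\sigma)=\sigma\log\sigma-\sigma+1$. For a probability vector $\beta$ with $\sigma_j=\beta_j/p_j>0$, substituting (4) gives

$$\langle\beta,u\rangle-\Omega(\beta)=\Lambda(u)-\sum_j\big[p_j\psi(\sigma_j)+a(\sigma_j-1-\log\sigma_j)\big].$$

Insert this in the definition of $\Lambda(u-y)$, add $\sum_jp_j(r_j-1)=0$, and drop the constraint $\sum_j\beta_j=1$. We obtain $\varphi\le\sum_j\sup_{\sigma>0}S_j(\sigma)$, where

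$$S_j(\sigma)=p_j\big[r_j-1-\sigma y_j-\psi(\sigma)\big]-a(\sigma-1-\log\sigma).$$

We show that $S_j(\sigma)\le-a\log(1-J_j/a)$, using the conjugacy inequality $\sigma t-\psi(\sigma)\le e^t-1$.

**Case I: $r_j\ge1$.** Drop the last term of $S_j$, which is nonpositive, and take $t=-y_j$. Since $1-1/r_j\le\log r_j$,

$$S_j(\sigma)\le p_j\Big(r_j+\frac1{r_j}-2\Big)=p_j(r_j-1)\Big(1-\frac1{r_j}\Big)\le J_j\le-a\log\Big(1-\frac{J_j}a\Big).$$

**Case II: $r_j<1$.** Write $-\sigma y_j=\sigma(r_j-1)y_j-\sigma r_jy_j$, and take $t=-r_jy_j$. This gives

$$p_j\big[r_j-1-\sigma y_j-\psi(\sigma)\big]\le\sigma J_j+p_j\big(r_j+r_j^{-r_j}-2\big)\le\sigma J_j.$$

The last step is the weighted AM–GM inequality $(1/r_j)^{r_j}\,1^{1-r_j}\le2-r_j$. Thus $S_j(\sigma)\le\sigma J_j-a(\sigma-1-\log\sigma)$. The right-hand side is maximized at $\sigma=(1-J_j/a)^{-1}$, where it equals $-a\log(1-J_j/a)$.

Summing over $j$ and using $\prod_j(1-J_j/a)\ge1-J/a$, we get $\varphi\le-a\log(1-J/a)$. This is (10).

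Finally, $a(1-e^{-\varphi/a})\ge\min\{1,a\}(1-e^{-\varphi})$. For $a\le1$, this follows from $\varphi/a\ge\varphi$. For $a\ge1$, it follows from the concavity of $t\mapsto1-e^{-t}$. Combining this with (9) and (10),

$$\langle\nabla L(u),u-u^*\rangle\ge\min\{1,a\}\big(L(u)-L(u^*)\big),$$

which is (2). ∎

### C.3. Proof of Theorem 4.2

The selected action $i$ has $f_i(u)\ge1$, so $\mathsf L_a$ upper bounds the deferral loss. It therefore suffices to show that $\mathscr E_{\mathsf L_a}(\lambda h^*)\to0$ as $\lambda\to+\infty$.

Let $u=h^*(x)$ and $\rho=\rho(u,c)>0$. Fix $j$ with $c_j>0$. Then $g_j\ge\rho\operatorname{osc}(u)>0$, so $1+\lambda g_l\le(1+\lambda g_j)/\rho$ for every $l$. In the product in (8), the factor of a leading action equals one. Apart from that factor and the factor of $j$, there are $k-2$ others. Hence

$$f_j(\lambda u)\le ek^2\,\rho^{-a(k-2)}\,e^{-\lambda g_j}(1+\lambda g_j)^{a(k-1)}.$$

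This tends to zero as $\lambda\to\infty$. Since $\rho\le1$ and $\kappa\ge a(k-2)$, it is also bounded by a constant multiple of $\rho^{-\kappa}$, uniformly in $\lambda\ge0$. Dominated convergence completes the proof. ∎

### C.4. Proof of Theorem 4.3

Let $j$ minimize $c_j$, and assume $c_i>c_j$, since otherwise there is nothing to prove. Put $s=e^{u_i-\Lambda(u)}$. Then $p_i\ge p_j$, $z_i=sc_i$ and $z_j\le sc_j$.

*First inequality.* Suppose that all costs are positive. Let $\beta$ be $p$ with coordinates $i$ and $j$ exchanged, so that $\Omega(\beta)=\Omega(p)=\langle p,u\rangle-\Lambda(u)$. Using $\beta$ in the definition of $\Lambda(-\log c)$ gives

$$\inf_v\mathsf L_a(v,c)=ke^{-\Lambda(-\log c)}\le k\Big(\frac{c_j}{c_i}\Big)^{p_i-p_j}\prod_lz_l^{p_l}=k\,(sc_j)^{p_i-p_j}\big(\sqrt{z_iz_j}\big)^{2p_j}\prod_{l\ne i,j}z_l^{p_l}.$$

The exponents in the last expression sum to one. Apply the weighted AM–GM inequality and subtract from $k\langle p,z\rangle$:

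$$\begin{aligned}\mathsf L_a(u,c)-\inf_v\mathsf L_a(v,c)&\ge kp_j\big(\sqrt{z_i}-\sqrt{z_j}\big)^2+k(p_i-p_j)s(c_i-c_j)\\&\ge kp_is\big(\sqrt{c_i}-\sqrt{c_j}\big)^2\ge\Delta^2/4.\end{aligned}$$

If some costs vanish, apply this to the vector $c^\epsilon$ with coordinates $\max\{c_l,\epsilon\}$. Then use $\inf_v\mathsf L_a(v,c)\le\inf_v\mathsf L_a(v,c^\epsilon)$ and let $\epsilon\to0$.

*Second inequality.* Let $\bar z=\langle p,z\rangle$, and take $v_l=\operatorname{sign}(z_l-\bar z)$ in (7). Then

$$\|\nabla_u\mathsf L_a(u,c)\|_1\ge k\sum_lp_l|z_l-\bar z|\ge kp_j(z_i-z_j)\ge kp_js\,\Delta.$$

It remains to show that $kp_js\ge1$. Put $b_l=kp_l$. Equation (4) and the identity $\Lambda(u)=\langle p,u\rangle-\Omega(p)$ give

$$\log s=\log b_i+aQ,\qquad Q=k\Big(1-\frac1{b_i}\Big)-\sum_l\log b_l.$$

Since $b_i=\max_lb_l\ge1$ and $\sum_lb_l=k$,

$$\sum_l(\log b_l)_+\le\sum_l(b_l-1)_+\le\sum_lb_l\Big(1-\frac1{b_i}\Big)=k\Big(1-\frac1{b_i}\Big).$$

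Thus $Q\ge\max\{0,-\log b_j\}$. For $a\ge1$, it follows that $\log s\ge-\log b_j$, as required. ∎

## D. Matching lower bound: proof of Theorem 5.2

If $\gamma(k-2)\le\kappa$, then $\mathsf L_\gamma$ has the required properties by Theorems 4.1 and 4.2 and inequality (8).

Conversely, let $\mathsf L=\langle c,f\rangle$ satisfy statement 1. By linearity in $c$ and invariance under shifts, $\langle c,f(\cdot)\rangle$ is $\gamma$-quasar-convex about $-\log c$ for every $c\in(0,\infty)^k$, and this minimizer is unique up to shifts.

**Step 1: monotonicity.** *The function $f_i$ is nonincreasing in every coordinate other than $u_i$.*

Let $v_i=0$ and $v_j>0$ for $j\ne i$. For $N\ge1$, the cost $c=e^{-u-Nv}$ has minimizer $u+Nv$. The point $u+v$ lies on the segment from this minimizer to $u$, so (1) gives $\langle c,f(u+v)\rangle\le\langle c,f(u)\rangle$. Letting $N\to\infty$ yields $f_i(u+v)\le f_i(u)$. Continuity extends this to all $v\ge0$ with $v_i=0$.

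**Step 2: trailing actions.** *There is a constant $K_1$ such that, for all $u$ and all $l\ne i$,*

$$f_i(u)\le K_1+K_1e^{-(u_l-u_i)}(1+\operatorname{osc}(u))^q.\tag{11}$$

Let $u^t=u+te_l$ for $t=0,1,\dots$. The vector $u^t$ is optimal for the cost $e^{-u^t}$. Comparing it with $u^{t+1}$ gives

$$\sum_{j\ne l}e^{-u_j}\big(f_j(u^t)-f_j(u^{t+1})\big)\le e^{-u_l-t}f_l(u^{t+1}).$$

Each summand is nonnegative by Step 1. Hence

$$f_i(u^t)-f_i(u^{t+1})\le Ke^{-(u_l-u_i)}e^{-t}(2+t)^q(1+\operatorname{osc}(u))^q.$$

Summing over $t$ bounds $f_i(u)-\lim_tf_i(u^t)$ by the second term of (11), for a suitable $K_1$.

For any $\lambda\ge\operatorname{osc}(u)$, Step 1 and shift invariance give $\lim_tf_i(u^t)\le f_i(\lambda(2e_l+e_i))$. Lemma 3.1, with $U=2e_l+e_i$ and $c=e_i$, shows that the right-hand side has a finite lower limit as $\lambda\to\infty$. That limit does not depend on $u$, which proves (11).

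**Step 3: two inequalities along a line.** Fix $u$ and a partition of $[k]$ into nonempty sets $A$ and $B$. Define

$$F(t)=\sum_{j\in A}e^{-u_j}f_j(u-t\mathbf 1_B),\qquad G(t)=\sum_{j\in B}e^{-u_j}f_j(u-t\mathbf 1_B).$$

By Step 1 and shift invariance, $F$ is nondecreasing and $G$ is nonincreasing. For the cost $e^{-u+s\mathbf 1_B}$, the excess loss at $u-t\mathbf 1_B$ is

$$E_s(t)=F(t)-F(s)+e^s\big(G(t)-G(s)\big)\ge0.$$

For $s<t$, the inequalities $E_s(t)\ge0$ and $E_t(s)\ge0$ read

$$e^s\big(G(s)-G(t)\big)\le F(t)-F(s)\le e^t\big(G(s)-G(t)\big).\tag{12}$$

By quasar-convexity, $E_s(t)/(t-s)^\gamma$ is nondecreasing in $t>s$.

Let $b,T>0$ and $s=-b-1$. The left inequality in (12), applied on $[-b,0]$, gives

$$E_s(0)\ge E_s(0)-E_s(-b)\ge(1-e^{-1})\big(F(0)-F(-b)\big).$$

Since $F(T)\ge E_s(T)\ge(T/(b+1))^\gamma E_s(0)$, we obtain

$$F(T)\ge\frac12\Big(\frac T{b+1}\Big)^\gamma\big(F(0)-F(-b)\big).\tag{13}$$

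Next, let $t_1=2^{1+1/\gamma}-1$, so that $E_{-1}(t_1)\ge2E_{-1}(1)$. Applying (12) on $[0,1]$ and on $[1,t_1]$ gives

$$\begin{aligned}\tfrac12\big(G(0)-G(1)\big)&\le E_{-1}(1)-E_{-1}(0)\le E_{-1}(1)\\&\le E_{-1}(t_1)-E_{-1}(1)\le F(t_1)-F(1)\le e^{t_1}G(1).\end{aligned}$$

With $\vartheta=(1+2e^{t_1})^{-1}$, it follows that

$$G(t)\ge\vartheta\,G(0)\qquad\text{for }t\in[0,1].\tag{14}$$

**Step 4: the loss at a two-way tie.** Let $T$ be large and put $b=(q+1)\log T$. For $m=k-1,\dots,2$, we construct a set $A_m$ of size $m$ and a vector $u^{(m)}\in[-(k-m)T,0]^k$ that vanishes on $A_m$. Writing $S_m=\sum_{j\in A_m}f_j(u^{(m)})$, we show that

$$S_m\ge T^{\gamma(k-m)-o(1)}\qquad\text{as }T\to\infty.\tag{15}$$

Start with $A_{k-1}=[k-1]$ and $u^{(k-1)}=-Te_k$. In Step 3, take $u=0$ and $B=\{k\}$. Then $S_{k-1}=F(T)\ge E_0(T)\ge T^\gamma E_0(1)$. Uniqueness of the minimizer up to shifts gives $E_0(1)>0$.

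Given $A_{m+1}$ and $u=u^{(m+1)}$, form $A_m$ by removing an index $l$ that minimizes $f_l(u)$ over $A_{m+1}$. Apply Step 3 with $A=A_m$, and set $u^{(m)}=u-T\mathbf 1_B$. Then $F(0)\ge S_{m+1}/2$ and $F(T)=S_m$.

In the vector $u+b\mathbf 1_B$, action $l$ leads every action of $A_m$ by $b$. For large $T$, inequality (11) therefore gives

$$F(-b)\le kK_1\big(1+e^{-b}(1+kT+b)^q\big)\le2kK_1\le S_{m+1}/4,$$

where the last step uses the induction hypothesis. By (13), $S_m\ge\frac18(T/(b+1))^\gamma S_{m+1}$. This proves (15).

Write $A_2=\{i,j\}$ with $f_i(u^{(2)})\ge S_2/2$, and put $\lambda=kT$. Step 1 and shift invariance give $f_i(\lambda(e_i+e_j))\ge f_i(u^{(2)})$. Now apply (14) with $u=\lambda(e_i+e_j)$ and $B=\{i\}$. We conclude that, for every large $\lambda$, some ordered pair $i\ne j$ satisfies

$$\min_{t\in[0,1]}f_i\big(\lambda(e_i+e_j)-te_i\big)\ge\lambda^{\gamma(k-2)-o(1)}.\tag{16}$$

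**Step 5: a realizable distribution.** Suppose that $\kappa<\gamma(k-2)$, and choose $\kappa'$ strictly between these numbers. Draw an ordered pair $i\ne j$ uniformly. Independently, draw $\xi\in(0,1]$ with $\mathbb P(\xi\le t)=t^{\kappa'}$. Set

$$U=e_j+(1-\xi)e_i,\qquad c=e_i.$$

Since $k\ge3$, we have $\operatorname{osc}(U)=1$ and $\rho(U,c)=\xi$. Thus $\mathbb E[\rho^{-\kappa}]<\infty$.

Restrict the expectation to the event that the pair is the one in (16) and that $\xi\le1/\lambda$. This gives

$$\mathbb E[\mathsf L(\lambda U,c)]\ge k^{-2}\lambda^{-\kappa'}\lambda^{\gamma(k-2)-o(1)}\longrightarrow\infty,$$

which contradicts Lemma 3.1. ∎

## E. Stochastic gradient descent: proof of Theorem 6.1

On the ball, $\operatorname{osc}(h_\theta(x))\le2R$. Since $a(k-1)=1$, inequality (8) gives $0\le z_j\le ek(1+2R)\le9kR$. Any covariance of $z$ and $v$ is at most $\operatorname{osc}(z)\operatorname{osc}(v)/4$ in absolute value. With $D=9k^2R$, formula (7) therefore yields

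$$\big|\langle\nabla_u\mathsf L_a(h_\theta(x),c),v\rangle\big|\le\tfrac12D\operatorname{osc}(v)\le D\|v\|_\infty.\tag{17}$$

In particular, each stochastic gradient $\zeta_t$ in parameter space has norm at most $D$.

The step size is $\eta=2R/(D\sqrt m)$. Projection onto the ball does not increase the distance to $\theta^\circ$, so

$$\|\theta_{t+1}-\theta^\circ\|^2\le\|\theta_t-\theta^\circ\|^2-2\eta\langle\zeta_t,\theta_t-\theta^\circ\rangle+\eta^2D^2.$$

Summing over $t$ gives $\frac1m\sum_{t=1}^m\langle\zeta_t,\theta_t-\theta^\circ\rangle\le2RD/\sqrt m$.

By linearity of the loss in $c$ and of the scores in $\theta$,

$$\mathbb E\big[\langle\zeta_t,\theta_t-\theta^\circ\rangle\mid\theta_t\big]=\mathbb E_x\big\langle\nabla_u\mathsf L_a(h_{\theta_t}(x),\bar c(x)),\,h_{\theta_t}(x)-h_{\theta^\circ}(x)\big\rangle.$$

Write $h_{\theta_t}-h_{\theta^\circ}=(h_{\theta_t}+\log\bar c)-(h_{\theta^\circ}+\log\bar c)$. Apply Theorem 4.1 to the first term and (17) to the second. The conditional expectation is then at least $a\big(\mathscr E_{\mathsf L_a}(h_{\theta_t})-\mathscr E^*_{\mathsf L_a}\big)-D\epsilon$. Averaging over $t$ and using $1/a\le k$,

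$$\mathbb E\big[\mathscr E_{\mathsf L_a}(h_{\hat\theta})\big]-\mathscr E^*_{\mathsf L_a}\le9k^3R\Big(\frac{2R}{\sqrt m}+\epsilon\Big).$$

The theorem follows from (6) and Jensen's inequality. ∎
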